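# Exact Penalization and Dual Attainment for Supervised Optimal Transport in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised optimal transport (sOT) moves as much mass as a set of prohibited pairs allows, at the least possible cost. It is computed through an $l^1$ penalized problem whose exactness was proved for finitely many points. For densities with a distance cutoff, exactness is tied to the existence of Kantorovich potentials at the critical cutoff. Here we prove that, for piecewise log-Lipschitz densities in the plane, a finite penalty is exact at every cutoff. Bounded Kantorovich potentials then exist whenever a coupling of finite cost exists. No convexity, connectedness or strict feasibility is assumed. Consequently, one fixed penalty recovers the sOT mass and cost to first order on all meshes. We also show that both conclusions fail on the unit square for every modulus of continuity $\varpi$ with $\varpi(\rho)/\rho\to\infty$, and that the analogous theorem is false in every dimension $d\ge3$.

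## 1. Introduction

Many applications of optimal transport (OT) limit how far mass can travel. A planar example is signaling between cells in a tissue section [1]. Cang, Nie and Zhao [2] introduced sOT for such problems. For finitely many points, they proved that sOT is equivalent to an $l^1$ penalized problem once the penalty $\gamma$ is large. Their algorithms rest on this equivalence. The threshold for $\gamma$ comes from the vertices of a polytope, so their argument gives no information as the mesh is refined.

For densities, the obstacle is dual attainment, which can fail for costs taking the value $\infty$ [3, 4]. Carlier, De Pascale and Santambrogio [5] had to assume it when treating constrained displacements in the plane. Jimenez and Santambrogio [6] noted the same difficulty and constructed optimal maps without duality. Bertrand and Puel [7] and Bertrand, Pratelli and Puel [8] obtained potentials for relativistic costs, under additional hypotheses, when the cutoff is strictly larger than the $\infty$-Wasserstein distance $W_\infty$ of the marginals; see also [9]. Other existence results assume a strict Hall condition [10] or a linear error bound for the constraint [11].

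However, sOT typically leaves no such room. If every reduction of the cutoff reduces the transported mass, then the cutoff equals the $W_\infty$ distance between the transported parts of the marginals.

Here we treat all cutoffs in the plane, including the critical one. Theorem 3.1 gives an exact finite penalty and bounded potentials for densities that are log-Lipschitz or zero away from finitely many curves. Theorem 3.2 deduces that a penalty chosen independently of the mesh is first order accurate. Theorem 4.1 shows that Lipschitz continuity cannot be weakened, even for positive densities on a square, and that the statement does not extend to higher dimensions.

The proof bounds the set of levels of a dual solution that the optimal plan can cross. Each such level has a positive geometric thickness. Either a Harnack-type estimate spreads this thickness along an arc of fixed length, or the level meets a boundary or a corner. An area estimate controls the first case, and a one-dimensional packing lemma controls the second.

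## 2. Supervised optimal transport between densities

In this section, we set up the problem and record the dual of its penalized form.

### 2.1. Definition of sOT for measures

Fix a cutoff $r>0$ and a nondecreasing Lipschitz function $h:[0,r]\to[0,\infty)$. Let
$$
c(x,y)=\begin{cases}h(|x-y|),&|x-y|\le r,\\ \infty,&|x-y|>r.\end{cases}
$$
The experiments in [2] use $h(\rho)=\rho^2$.

Let $\mu,\nu$ be nonzero finite measures on $\mathbb R^d$ with compact support. We write $\|\cdot\|$ for total mass. A *plan* is a nonnegative measure $\pi$ on $\{|x-y|\le r\}$ with marginals $\pi_1\le\mu$ and $\pi_2\le\nu$. It is a *coupling* if both are equalities. The sOT problem is
$$
\bar\theta=\max_\pi\|\pi\|,\qquad L_{\rm sOT}=\min\Big\{\int c\,d\pi:\ \|\pi\|=\bar\theta\Big\},\tag{2.1}
$$
and its penalized form is
$$
\min_\pi\ \int c\,d\pi+\gamma\big(\|\mu-\pi_1\|+\|\nu-\pi_2\|\big).\tag{2.2}
$$
All three extrema are attained, by weak compactness.

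*Kantorovich potentials* for a coupling $\pi$ are real-valued measurable functions with $\varphi(x)+\psi(y)\le c(x,y)$ for $\mu\otimes\nu$-a.e. $(x,y)$, and with equality $\pi$-a.e.

Our assumption in the plane is the following.

**(H)** The measures $\mu=f\,dx$ and $\nu=g\,dy$ are supported in $\{|x|\le R\}$. There is a union $\Sigma$ of at most $M$ curves $\Gamma\in C^{1,1}([0,1];\mathbb R^2)$, with $|\Gamma|,|\Gamma'|,|\Gamma''|\le M$, such that on every open disc disjoint from $\Sigma$, each of $f,g$ is either identically zero or positive with $L$-Lipschitz logarithm.

**Remark 2.1.** Assumption (H) covers Lipschitz densities bounded away from zero on piecewise smooth domains, and piecewise constant images. The supports may overlap or be disconnected, and the masses may differ.

### 2.2. Dual formulation

After rescaling space and cost, we take $r=1$ and $\operatorname{Lip}h\le1$. Define
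$$
D(x,y)=1-|x-y|,\qquad s(x,y)=h(1)-h(|x-y|),\qquad \kappa=2\gamma-h(1).
$$
Then $0\le s\le D$ when $|x-y|\le1$, and (2.2) amounts to maximizing $\int(\kappa+s)\,d\pi$.

We use Kantorovich duality in the following form [12, Theorem 5.10]. Suppose a measure $\hat\pi$ on a product of Polish spaces maximizes the integral of a bounded upper semicontinuous function $w$ among measures with the same marginals. Then there are integrable functions $\alpha,\beta$ with $\alpha(x)+\beta(y)\ge w(x,y)$ for $x,y$ outside null sets of the marginals, and with equality $\hat\pi$-a.e.

**Lemma 2.1.** *Let $\kappa>0$ and let $\pi$ solve (2.2). There are Borel functions $\varphi:\mathbb R^d\to[-1,\kappa]$ and $u:\mathbb R^d\to[0,\kappa+1]$ such that*
$$
u(y)\ge\varphi(x)+s(x,y)\quad\text{whenever }|x-y|\le1,\quad\text{with equality }\pi\text{-a.e.},\tag{2.3}
$$
$$
\pi_1=\mu\ \text{ on }\{\varphi<\kappa\},\qquad \pi_2=\nu\ \text{ on }\{u>0\}.\tag{2.4}
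$$
*In particular, $\int(\kappa+s)\,d\pi=\int(\kappa-\varphi)\,d\mu+\int u\,d\nu$.*

*Proof.* As in Caffarelli and McCann [13], add an isolated point $*$ to each space. Give it mass $\|\nu\|+1$ on the source side and $\|\mu\|+1$ on the target side. Let $w=\kappa+s$ on $\{|x-y|\le1\}$, and let $w=0$ on all other pairs. Extend $\pi$ by pairing unused mass with $*$ and placing mass $\|\pi\|+1$ on $(*,*)$. This extension maximizes the integral of $w$.

Since $(*,*)$ is an atom, we can normalize $\alpha(*)=\beta(*)=0$. Then $\alpha,\beta\ge0$, and they vanish a.e. for $\mu-\pi_1$ and $\nu-\pi_2$, respectively. Truncate both at $\kappa+1$, and set them equal to $\kappa+1$ on the exceptional null sets. Take $\varphi=\kappa-\alpha$ and $u=\beta$. $\square$

The proof needs only the continuity of $s$ and the bounds $0\le s\le1$. It also applies when plans are restricted to $|x-y|\le\rho<1$.

## 3. Equivalent sOT formulations in the plane

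In this section, we prove that (2.1) and (2.2) are equivalent under (H) for large $\gamma$. The result is Theorem 3.1. We fix $\kappa,\pi,\varphi,u$ as in Lemma 2.1. In Sections 3.1–3.4, constants depend only on $R,M,L$, and never on $\kappa$.

### 3.1. Thickness of a level

Let $\mathcal A$ and $\mathcal B$ be the compact supports of $(\mathrm{id},\varphi)_\#\mu$ and $(\mathrm{id},u)_\#\nu$. A *pair* consists of $(x,a)\in\mathcal A$ and $(y,b)\in\mathcal B$. Passing to limits in (2.3) gives
$$
D(x,y)>0\quad\Longrightarrow\quad a\le b.\tag{3.1}
$$

The *thickness* $\delta(t)$ of a level $t\in\mathbb R$ is the largest $\delta>0$ for which some pair satisfies
$$
D(x,y)\ge\delta,\qquad a\ge t-2\delta,\qquad b\le t+2\delta.
$$
We set $\delta(t)=0$ if there is no such $\delta$. Otherwise the maximum is attained by compactness, and a pair attaining it is a *base pair*. Clearly $\delta(t)\le1$.

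Suppose $\delta=\delta(t)>0$, and put
$$
p(a)=(t-2\delta-a)_+,\qquad q(b)=(b-t-2\delta)_+.
$$
Every pair satisfies
$$
D(x,y)\le\delta+\tfrac12\max\{p(a),q(b)\}.\tag{3.2}
$$
Indeed, if $D>\delta$, maximality of $\delta$ forces $a<t-2D$ or $b>t+2D$. In particular, a base pair has $D=\delta$.

Fix $K=30$ and $\omega=1/100$, and let $I(t)=[t-K\delta,t+K\delta]$. A pair is *deep* for $t$ if $D(x,y)\ge\delta/4$ and $a,b\in I(t)$. We call $t$ *exceptional* if some deep pair has one of the following properties.

- **(E1)** $\operatorname{dist}(y,\Sigma)\le K\delta$.
- **(E2)** Some $(x',a')\in\mathcal A$ has $a'\ge t-K\delta$, $|x'-y|\le1+K\delta$ and $|x'-x|\ge\omega$.
- **(E3)** $\operatorname{dist}(x,\Sigma)\le K\delta$.
- **(E4)** Some $(y',b')\in\mathcal B$ has $b'\le t+K\delta$, $|x-y'|\le1+K\delta$ and $|y'-y|\ge\omega$.

The setting is invariant under the exchange
$$
(\mu,\nu,\varphi,u,t)\longmapsto(\nu,\mu,\kappa-u,\kappa-\varphi,\kappa-t),\tag{3.3}
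$$
which swaps $p$ with $q$, and (E1), (E2) with (E3), (E4).

Levels $t_1>\dots>t_N$ of positive thickness are *separated* if the intervals $I(t_j)$ are disjoint. We write $\delta_j=\delta(t_j)$. Our aim is to bound $\sum_j\delta_j$ for separated levels.

### 3.2. Exceptional levels

We first need a packing lemma for functions that successively exceed one another near height zero.

**Lemma 3.1.** *Let $\Lambda\ge1$, and let $o_1,\dots,o_N\in C^{1,1}([0,1])$ satisfy $|o_j'|,|o_j''|\le\Lambda$. Suppose that $z_j\in[0,1]$ and $d_j\in(0,1]$ satisfy*
$$
o_j(z_j)\ge-\Lambda d_j,\qquad o_i(z_j)\le\min\{o_j(z_j)-d_j,\ \Lambda d_j\}\quad(i<j).
$$
*Then $\sum_jd_j\le C(\Lambda)$.*

*Proof.* Subtract the constant $(o_j(z_j)-(\Lambda+1)d_j)_+$ from each $o_j$. We then have
$$
|o_j(z_j)|\le2\Lambda d_j,\qquad o_i(z_j)\le o_j(z_j)-d_j\quad(i<j).
$$
Put $\epsilon=1/(32\Lambda^2)$ and $\vartheta_j=|o_j'(z_j)|$.

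Step I. Consider the indices with $\vartheta_j\le\sqrt{d_j}/\epsilon$. For each dyadic $d\le1$, group those with $d\le d_j<2d$ by partitioning the positions $z_j$ into intervals of length $\epsilon^2\sqrt d$. On its interval, each function in a group varies by at most $(\sqrt2\epsilon+\Lambda\epsilon^4)d\le d/2$.

The numbers $o_j(z_j)$ in a group therefore increase by at least $d/2$ at each step. They lie in $[-4\Lambda d,4\Lambda d]$, so each group has bounded size. There are at most $Cd^{-1/2}$ groups, contributing at most $C\sqrt d$ in total. This is summable over dyadic $d\le1$.

Step II. Consider the remaining indices. For each dyadic $\vartheta\le\Lambda$, group those with $\vartheta\le\vartheta_j<2\vartheta$ by partitioning both $z_j$ and $o_j'(z_j)$ into intervals of length $\epsilon\vartheta$. There are at most $C/\vartheta$ groups, and their members satisfy $d_j\le4\epsilon^2\vartheta^2$.

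Fix a group with position interval $J$, and let $m=o_j'(z_j)$ for one of its members. Extend each function of the group from $J$ to $\mathbb R$ continuously, with slope $m$ outside $J$. Then $|o_j'-m|\le2\Lambda\epsilon\vartheta$. Thus all slopes have the same sign and have absolute value in $[\vartheta/2,3\vartheta]$. The zero $\hat z_j$ of $o_j$ satisfies
$$
|\hat z_j-z_j|\le4\Lambda d_j/\vartheta\le\vartheta.
$$
For $i<j$ in the group,
$$
o_i(\hat z_j)=(o_i-o_j)(\hat z_j)\le-d_j+16\Lambda^2\epsilon d_j=-d_j/2.
$$
The zeros therefore move monotonically, by at least $d_j/(6\vartheta)$ at step $j$, within an interval of length $3\vartheta$. Including its first member, the group contributes at most $19\vartheta^2$. The total for this $\vartheta$ is at most $C\vartheta$, which is again summable. $\square$

**Lemma 3.2.** *If $\delta_0>0$ is small enough, separated exceptional levels with $\delta_j\le\delta_0$ satisfy $\sum_j\delta_j\le C$.*

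*Proof.* We may split the levels into a bounded number of classes. By (3.3), it suffices to treat a class in which all levels satisfy (E1), or all satisfy (E2). By (3.1), the corresponding deep pairs obey
$$
|x_j-y_j|\le1-\delta_j/4,\qquad |x_i-y_j|\ge1\quad(i<j).\tag{3.4}
$$

Step I. In case (E1), we may assume that $|y_j-\Gamma(z_j)|\le K\delta_j$ for one fixed curve $\Gamma$, and that all $|x_i-x_j|\le1/(16K)$. Put
$$
O_j(y)=1-|y-x_j|^2,\qquad o_j=O_j\circ\Gamma.
$$
By (3.4), $O_j(y_j)\ge\delta_j/4$ and $O_i(y_j)\le0$ for $i<j$. Hence $o_j(z_j)\ge-C\delta_j$ and $o_i(z_j)\le C\delta_j$. The function $O_j-O_i$ is affine with gradient $2(x_j-x_i)$, so
$$
o_j(z_j)-o_i(z_j)\ge\delta_j/4-\delta_j/8.
$$
Lemma 3.1 applies with $d_j=\delta_j/8$.

Step II. In case (E2), (3.1) also gives $|x_i'-y_j|\ge1$ for $i<j$. By (3.2), both $|x_j-y_j|$ and $|x_j'-y_j|$ are within $K\delta_j$ of $1$.

Put $\epsilon_1=\omega^2/100$. By compactness, for small $\delta_0$ we can split into boundedly many classes, in each of which the triples $(x_j,x_j',y_j)$ lie within $\epsilon_1$ of one triple $(x,x',y)$ with
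$$
|x-y|=|x'-y|=1,\qquad |x-x'|\ge\omega.
$$
Choose coordinates with $y=0$ and $x'-x$ pointing upward. Then $x=(w,-m)$ and $x'=(w,m)$, with $m\ge\omega/2$ and $|w|\le1-\omega^2/8$. On $[-\epsilon_1,\epsilon_1]$, the circular arcs
$$
\alpha_j(z)=x_{j,2}+\sqrt{1-(z-x_{j,1})^2},\qquad
\beta_j(z)=x'_{j,2}-\sqrt{1-(z-x'_{j,1})^2}
$$
have uniformly bounded first and second derivatives.

Set $z_j=y_{j,1}$. Each $y_j$ is higher than all $x_i$ and lower than all $x_i'$. The distance inequalities therefore give
$$
\alpha_j(z_j)\ge y_{j,2}+\delta_j/4,\qquad \beta_j(z_j)\le y_{j,2}+C\delta_j,
$$
$$
\alpha_i(z_j)\le y_{j,2}\le\beta_i(z_j)\quad(i<j).
$$
Let $l(j)$ minimize $\beta_l(z_j)$ over $l\le j$, and put $o_j=\alpha_j-\beta_{l(j)}$. Then
$$
o_j(z_j)\ge-C\delta_j,\qquad o_i(z_j)\le\min\{o_j(z_j)-\delta_j/4,\ 0\}\quad(i<j).
$$
Lemma 3.1 applies after rescaling the interval. $\square$

### 3.3. Non-exceptional levels

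We now attach two $C^{1,1}$ curves to each level and show that their separation persists over a fixed length. The construction uses Minty's parametrization of monotone graphs [14] and is related to the double envelopes of Lasry and Lions [15]. The resulting differential inequality holds only in a restricted range of slopes, in the spirit of [16]. All facts needed are proved below.

A *chart* is a choice of Euclidean coordinates. In a chart, let
$$
X=[-\tfrac1{10},\tfrac1{10}]^2,\qquad Y=X+e_2.
$$
Let $\mathcal A_X$ and $\mathcal B_Y$ be the parts of $\mathcal A$ and $\mathcal B$ over these squares. We use only charts in which both are nonempty.

Fix a smooth even function $k$ on $\mathbb R$ with $-2\le k''\le-1$ and $k(v)=\sqrt{1-v^2}$ for $|v|\le1/2$. For a level of thickness $\delta>0$, define on $\mathcal A_X\times\mathcal B_Y$
$$
V(x,y)=x_2+k(y_1-x_1)-y_2,\qquad \Delta=V(x,y)-p(a)-q(b).
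$$
On $X\times Y$, the functions $V$ and $D$ have the same sign, and $D\le V\le\frac43D$ where they are nonnegative. If $\Delta>0$, then (3.2) gives $p+q<V\le\frac43\delta+\frac23(p+q)$. Together with (3.1), this yields
$$
\Delta>0\quad\Longrightarrow\quad
p+q\le V\le4\delta,\quad \Delta\le2\delta,\quad t-6\delta\le a\le b\le t+6\delta.\tag{3.5}
$$
In particular, a pair with $\Delta\ge\delta/2$ is deep.

For $\eta,\xi\in\mathbb R$, define
$$
A(\eta)=\max_{\mathcal A_X}\big[x_2-p(a)+k(\eta-x_1)\big],\qquad
B(\xi)=\min_{\mathcal B_Y}\big[y_2+q(b)-k(y_1-\xi)\big].
$$
Let $F(\eta)$ be the convex hull of the abscissae $x_1$ of the maximizers. Let $G(\xi)$ be the convex hull of the abscissae $y_1$ of the minimizers.

By strict concavity of $k$, both interval-valued maps are nondecreasing. They are bounded and have closed graphs. Hence each $\sigma\in\mathbb R$ determines unique numbers $\xi^\pm,\eta^\pm$ with
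$$
\xi^+\in F(\eta^+),\qquad \eta^-\in G(\xi^-),\qquad \xi^\pm+\eta^\pm=2\sigma.
$$
These four functions of $\sigma$ are nondecreasing and $2$-Lipschitz. The differences $v^\pm=\eta^\pm-\xi^\pm$ are also $2$-Lipschitz. Set
$$
P(\sigma)=A(\eta^+)-\tfrac12k(v^+),\qquad Q(\sigma)=B(\xi^-)+\tfrac12k(v^-),\qquad W=P-Q.
$$
A subscript will indicate the level when necessary.

**Lemma 3.3.** *The following hold.*

*(a) $P'=k'(v^+)$ and $Q'=k'(v^-)$.*

*(b) For $(x,a)\in\mathcal A_X$ and $(y,b)\in\mathcal B_Y$,*
$$
P(\sigma)\ge x_2-p(a)+\tfrac12k(2\sigma-2x_1),\qquad
Q(\sigma)\le y_2+q(b)-\tfrac12k(2y_1-2\sigma).
$$

*(c) For any two levels $t,t'$ of positive thickness,*
$$
\max_\sigma\,(P_t-Q_{t'})\le\max_{\mathcal A_X\times\mathcal B_Y}\big[V(x,y)-p_t(a)-q_{t'}(b)\big].
$$
*In particular, $W\le2\delta$.*

*Proof.* (a) Consider a point where $\eta^+$ is differentiable. If $(\eta^+)'>0$, then $F(\eta^+)$ is a singleton, since otherwise $\eta^+$ would be constant on one side of this point. Thus $A'(\eta^+)=k'(v^+)$. If $(\eta^+)'=0$, then $(A\circ\eta^+)'=0$, since $A$ is locally Lipschitz. In both cases,
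$$
P'=k'(v^+)\big[(\eta^+)'-\tfrac12(v^+)'\big]=k'(v^+).
$$
As $P$ is locally Lipschitz and $v^+$ is continuous, this holds everywhere. The proof for $Q$ is the same.

(b) The number $\eta^+-x_1$ is the mean of $v^+$ and $2\sigma-2x_1$. Apply concavity of $k$ in the definition of $A$. Argue likewise for $B$.

(c) By (a), $P_t-Q_{t'}\to-\infty$ as $|\sigma|\to\infty$. At a maximum, $v_t^+=v_{t'}^-$, so both parametrizations give the same point $(\xi,\eta)$. Choose a maximizer $(x,a)$ for $A_t(\eta)$ with $x_1\ge\xi$, and a minimizer $(y,b)$ for $B_{t'}(\xi)$ with $y_1\ge\eta$. Concavity gives
$$
k(\eta-x_1)+k(y_1-\xi)-k(\eta-\xi)\le k(y_1-x_1).
$$
Substituting in $A_t(\eta)-B_{t'}(\xi)-k(\eta-\xi)$ proves the inequality. The last assertion follows from (3.5). $\square$

The next lemma is the only place where regularity of the densities is used.

**Lemma 3.4.** *Let $t\in(K,\kappa-K)$ be non-exceptional, with $0<\delta\le\omega/K$. Suppose that $\eta^\pm$ are differentiable at $\sigma$, and that at this point*
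$$
|\sigma|,\ |v^\pm|,\ |P-\tfrac12|,\ |Q-\tfrac12|\le\omega,\tag{3.6}
$$
$$
W\ge\delta/2,\qquad |v^+-v^-|\le\delta.
$$
*Then $(v^+-v^-)'(\sigma)\le C_1\delta$.*

*Proof.* All of $\xi^\pm,\eta^\pm,v^\pm$ and their derivatives are evaluated at $\sigma$. Since $(\xi^\pm)'+(\eta^\pm)'=2$,
$$
(v^+-v^-)'=(\eta^+)'(\xi^-)'-(\xi^+)'(\eta^-)'.\tag{3.7}
$$
We may therefore assume $(\eta^+)'>0$ and $(\xi^-)'>0$. Then $F(\eta^+)=\{\xi^+\}$ and $G(\xi^-)=\{\eta^-\}$.

Step I. We locate a deep pair. Let $Z$ be the set of maximizers for $A(\eta^+)$. Fix $(\bar x,\bar a)\in Z$ and a minimizer $(\bar y,\bar b)$ for $B(\xi^-)$. For every $(x,a)\in Z$,
$$
x=\big(\xi^+,\ P-\tfrac12k(v^+)+p(a)\big),\qquad
\bar y=\big(\eta^-,\ Q+\tfrac12k(v^-)-q(\bar b)\big).
$$
Since $\eta^--\xi^+=(v^++v^-)/2$, concavity shows that this pair has $\Delta\ge W\ge\delta/2$. It is therefore deep and satisfies (3.5). In particular,
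$$
|x-\bar x|\le4\delta,\quad a\ge t-6\delta,\quad q(\bar b)\le4\delta,\quad
\big|(\eta^+,x_2+k(v^+))-\bar y\big|\le5\delta.\tag{3.8}
$$

By (3.6), both $\bar x$ and $\bar y-e_2$ lie in $[-2\omega,2\omega]^2$. As $t$ is non-exceptional, the discs of radius $K\delta$ about $\bar x$ and $\bar y$ miss $\Sigma$. Their centers belong to the respective supports. Thus $f$ and $g$ are positive on the respective discs, and lie within a factor $e^{LK\delta}$ of $f(\bar x)$ and $g(\bar y)$.

We claim that
$$
g(\bar y)(\eta^+)'\le e^{2LK\delta}f(\bar x)(\xi^+)'.\tag{3.9}
$$

Step II. We construct test sets. Fix $\lambda>(\xi^+)'/(\eta^+)'$, and define
$$
\Theta(\eta)=\xi^++\lambda(\eta-\eta^+),\qquad
\zeta(\eta)=A(\eta^+)+\int_{\eta^+}^{\eta}k'(z-\Theta(z))\,dz.
$$
Near $\eta^+$, we have $F<\Theta$ on the right and $F>\Theta$ on the left. Since $A'(\eta)=k'(\eta-F(\eta))$ a.e., there is $\rho>0$ such that
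$$
A(\eta)<\zeta(\eta)\qquad\text{for }0<|\eta-\eta^+|\le\rho.\tag{3.10}
$$
Put
$$
H(x,a)=\max_{\eta\in\mathbb R}\big[x_2-p(a)+k(\eta-x_1)-\zeta(\eta)\big].
$$
The derivative of the bracket has the sign of $x_1-\Theta(\eta)$. The maximum is therefore attained at $\eta=\Theta^{-1}(x_1)$. The map
$$
S(x)=\big(\Theta^{-1}(x_1),\ x_2+k(\Theta^{-1}(x_1)-x_1)\big)
$$
is a diffeomorphism of $\mathbb R^2$ with Jacobian $1/\lambda$. For $\tau>0$, let
$$
E_\tau=\big\{x:\ (x,\varphi(x))\in\mathcal A_X,\ \ |\Theta^{-1}(x_1)-\eta^+|<\rho,\ \ H(x,\varphi(x))>-\tau\big\}.
$$
We have $H(\bar x,\bar a)=0$, and $\bar x$ is interior to $X$. By the definition of $\mathcal A$, this gives $\mu(E_\tau)>0$.

If $x\in E_\tau$ and $y=S(x)$, then
$$
-\tau<H(x,\varphi(x))\le A(y_1)-\zeta(y_1).
$$
By (3.10) and compactness, $y_1\to\eta^+$ and $\operatorname{dist}((x,\varphi(x)),Z)\to0$, uniformly as $\tau\to0$. For small $\tau$, (3.6) and (3.8) consequently give
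$$
|x-y|=1,\quad |x-\bar x|\le5\delta,\quad |y-\bar y|\le6\delta,\quad \varphi(x)\ge t-7\delta>0.\tag{3.11}
$$
Thus $u(y)\ge\varphi(x)>0$. By (2.4), $\pi_2=\nu$ on $S(E_\tau)$.

Step III. We show that all mass arriving in $S(E_\tau)$ comes from $E_\tau$. For $\pi$-a.e. $(x',y)$ with $y=S(x)$ and $x\in E_\tau$, the point $(x',a')=(x',\varphi(x'))$ belongs to $\mathcal A$. Writing $D'=D(x',y)\ge0$, we get from (2.3)
$$
a'\ge\varphi(x)-D',\qquad p(a')\le p(\varphi(x))+D'\le5\delta+D'.
$$
Apply (3.2) to $(x',a')$ and $(\bar y,\bar b)$:
$$
D'-6\delta\le\delta+\tfrac12(5\delta+D').
$$
Hence $D'\le19\delta$ and $a'\ge t-26\delta$. Also $|x'-\bar y|\le1+6\delta$. Since (E2) fails, $|x'-\bar x|<\omega$, and so $x'\in X$.

As $y\in Y$, we have $V(x',y)\ge D'$. Therefore
$$
x_2'-p(a')+k(y_1-x_1')\ \ge\ y_2-p(\varphi(x))\ >\ \zeta(y_1)-\tau.
$$
This gives $H(x',a')>-\tau$. Since $y_1\to\eta^+$, it also shows that $(x',a')$ approaches $Z$ uniformly as $\tau\to0$. Thus $x'\in E_\tau$ for small $\tau$.

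It follows that $\nu(S(E_\tau))\le\mu(E_\tau)$. By (3.11),
$$
e^{-LK\delta}g(\bar y)\,|E_\tau|/\lambda\le e^{LK\delta}f(\bar x)\,|E_\tau|.
$$
Dividing by $|E_\tau|>0$ and decreasing $\lambda$ proves (3.9).

Step IV. The exchange (3.3), combined with the reflection $z_2\mapsto1-z_2$, gives
$$
f(\bar x)(\xi^-)'\le e^{2LK\delta}g(\bar y)(\eta^-)'.
$$
Multiply this by (3.9) and use (3.7). We obtain $(v^+-v^-)'\le4(e^{4LK\delta}-1)\le C_1\delta$. $\square$

**Lemma 3.5.** *If $\delta_0>0$ is small enough, separated non-exceptional levels in $(K,\kappa-K)$ with $\delta_j\le\delta_0$ satisfy $\sum_j\delta_j\le C$.*

*Proof.* Step I. Fix one level, with base pair $(x^0,a^0),(y^0,b^0)$. Use a chart in which $|x^0|,|y^0-e_2|\le\omega/10$. For small $\delta_0$, a fixed finite family of charts suffices for all base pairs.

Put $\sigma_0=(x_1^0+y_1^0)/2$ and $v_0=y_1^0-x_1^0$. Let $P^0,Q^0$ be the bounds in Lemma 3.3(b) for the base pair. Then
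$$
\delta\le V(x^0,y^0)=(P^0-Q^0)(\sigma_0)\le W(\sigma_0)\le2\delta.
$$
The nonnegative functions $P-P^0$ and $Q^0-Q$ have $8$-Lipschitz derivatives and are at most $\delta$ at $\sigma_0$. Their derivatives there are thus at most $4\sqrt\delta$ in absolute value. By Lemma 3.3(a),
$$
|v^\pm(\sigma_0)-v_0|\le4\sqrt\delta.
$$
We can therefore fix $\delta_0,\ell>0$ such that (3.6) holds whenever $|\sigma-\sigma_0|\le\ell$. We also require $\ell\le1/4$ and $C_1\ell\le1/2$.

Step II. Put $e=v^+-v^-$ and suppose $e(\sigma_0)\le0$. Let $[\sigma_0,\sigma_1]\subset[\sigma_0,\sigma_0+\ell]$ be the maximal interval on which $W\ge\delta/2$ and $e\le\delta$. Lemma 3.4 gives $(e_+)'\le C_1\delta$ a.e. on this interval. Consequently,
$$
e\le\delta/2,\qquad W'=k'(v^+)-k'(v^-)\ge-2e_+\ge-\delta,\qquad W\ge3\delta/4.
$$
By continuity, $\sigma_1=\sigma_0+\ell$. If $e(\sigma_0)>0$, reflecting the abscissae gives $W\ge\delta/2$ on $[\sigma_0-\ell,\sigma_0]$. In either case, the region
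$$
\mathcal R_t=\{(\sigma,z)\in[-1,1]\times[0,1]:\ Q_t(\sigma)<z<P_t(\sigma)\}
$$
has area at least $\ell\delta/2$.

Step III. Suppose $t_i>t_j$ use the same chart. We claim that $P_{t_i}\le Q_{t_j}$. Otherwise, Lemma 3.3(c) gives a pair with $V>p_{t_i}(a)+q_{t_j}(b)$. Separation implies $p_{t_j}\le p_{t_i}$ and $q_{t_i}\le q_{t_j}$, so this pair has $\Delta>0$ for both levels. By (3.5), $a\in I(t_i)\cap I(t_j)$, a contradiction.

The regions $\mathcal R_{t_j}$ in one chart are thus disjoint. Each chart contributes at most $4/\ell$ to $\sum_j\delta_j$. $\square$

### 3.4. Exact penalization and dual attainment

We can now prove the main result.

**Theorem 3.1.** *Let $d=2$ and assume (H). There is $\gamma_0<\infty$, depending only on $r,h,R,M,L$, such that the following hold.*

*(i) For every $\gamma>\gamma_0$, problems (2.1) and (2.2) have the same solutions. Moreover, every plan satisfies*
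$$
L_{\rm sOT}-\int c\,d\pi\le2\gamma_0\big(\bar\theta-\|\pi\|\big).
$$

*(ii) Suppose a coupling exists, that is, $\|\mu\|=\|\nu\|$ and $r\ge W_\infty(\mu,\nu)$. Then there are Borel functions $\varphi,\psi$, bounded in terms of $r,h,R,M,L$, such that $\varphi(x)+\psi(y)\le c(x,y)$ for all $x,y$. Equality holds a.e. for every optimal coupling.*

*Proof.* Step I. We bound the set of levels with positive thickness. Fix $\delta_0$ as in Lemmas 3.2 and 3.5, and consider separated levels in $(K,\kappa-K)$.

If $i<j$ and $\delta_j>\delta_0$, their base pairs satisfy $|x_i-y_j|\ge1$ and $|x_j-y_j|<1-\delta_0$. Hence $|x_i-x_j|>\delta_0$. Only boundedly many levels can therefore have thickness greater than $\delta_0$. Together with the two lemmas, this gives $\sum_j\delta_j\le C$ for every separated family in $(K,\kappa-K)$.

By Vitali's covering lemma, the levels of positive thickness in $(K,\kappa-K)$ are covered by the fivefold enlargements of countably many disjoint intervals $I(t_j)$ centered at such levels. Thus
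$$
\{t\in(0,\kappa):\delta(t)>0\}
$$
has outer measure at most $C_0=2K+10KC$, independently of $\kappa$.

Step II. Set $\gamma_0=(C_0+h(1))/2$, and let $\pi$ solve (2.2) with $\gamma>\gamma_0$. Then $\kappa>C_0$, so some $t\in(0,\kappa)$ has $\delta(t)=0$.

For $\pi$-a.e. $(x,y)$, the points $(x,\varphi(x))$ and $(y,u(y))$ form a pair, and $u(y)-\varphi(x)\le D(x,y)$. If $\varphi(x)\le t<u(y)$, this would give $\delta(t)\ge D(x,y)>0$. Hence the events $\{\varphi(x)\le t\}$ and $\{u(y)>t\}$ are disjoint up to a $\pi$-null set. By (2.4),
$$
\|\pi\|\ge\mu(\varphi\le t)+\nu(u>t).
$$
By (2.3), every $(x,y)$ with $|x-y|\le1$ belongs to one of these two events. The right side therefore bounds the mass of every plan, and $\|\pi\|=\bar\theta$.

The penalty is constant on plans of mass $\bar\theta$, so (2.1) and (2.2) have the same solutions. Comparing a solution with an arbitrary plan and letting $\gamma\downarrow\gamma_0$ gives the inequality in (i).

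Step III. If a coupling exists, take $\gamma=\gamma_0+1$. A solution of (2.2) is then an optimal coupling. Lemma 2.1 gives the required functions $\varphi$ and $\psi=h(1)-u$. Integrating the inequality shows that equality holds a.e. for every other optimal coupling. $\square$

### 3.5. Effect of the mesh size

Theorem 3.1 allows $\gamma$ to be chosen once for all discretizations.

**Theorem 3.2.** *Assume (H), let $g$ be bounded, and fix $\gamma>\gamma_0$. Obtain $\mu_\epsilon,\nu_\epsilon$ from $\mu,\nu$ by Borel maps moving each point by at most $\epsilon\le r/4$, such as projection onto a mesh. Every solution $\pi_\epsilon$ of (2.2) for these measures satisfies*
$$
\big|\|\pi_\epsilon\|-\bar\theta\big|+\Big|\int c\,d\pi_\epsilon-L_{\rm sOT}\Big|\le C\epsilon,
$$
*where $\bar\theta$ and $L_{\rm sOT}$ refer to $\mu,\nu$, and $C$ is independent of $\epsilon$ and of the maps.*

*Proof.* Extend $h$ by the constant $h(1)$ beyond $1$. Let $\mathcal V_\rho(\gamma)$ be the maximum of $\int(2\gamma-h(|x-y|))\,d\pi$ with cutoff $\rho$. Let $\mathcal V^\epsilon(\gamma)$ be the corresponding value for $\mu_\epsilon,\nu_\epsilon$ with cutoff $1$. Pushing plans forward, and lifting them back by disintegration, gives
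$$
\mathcal V_{1-2\epsilon}-C\epsilon\le\mathcal V^\epsilon\le\mathcal V_{1+2\epsilon}+C\epsilon.
$$

Take $\varphi,u$ from Lemma 2.1 for cutoff $1-2\epsilon$, and put
$$
\Phi_\rho(y)=\sup\{\varphi(x)_+:\ |x|\le R,\ |x-y|<\rho\},
$$
with $\sup\emptyset=0$. Since $u\ge\Phi_{1-2\epsilon}$, the function
$$
\tilde u=u+\Phi_{1+3\epsilon}-\Phi_{1-2\epsilon}+2\epsilon
$$
satisfies $\tilde u(y)\ge\varphi(x)+s(x,y)$ whenever $|x|\le R$ and $|x-y|\le1+2\epsilon$.

Open neighborhoods of a planar set satisfy Kneser's inequality $|E^{\lambda\rho}|\le\lambda^2|E^\rho|$ for $\lambda\ge1$ [17]. For finite $E$, this follows by dilation in each Voronoi cell, and the general case follows by exhaustion. Apply it to $E=\{\varphi>t\}\cap\{|x|\le R\}$ and integrate over $0<t<\kappa$. Since $g$ is bounded, weak duality gives
$$
\mathcal V_{1+2\epsilon}-\mathcal V_{1-2\epsilon}\le\int(\tilde u-u)\,d\nu\le C\epsilon.
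$$

By Theorem 3.1, it follows that
$$
\big|\mathcal V^\epsilon(\gamma')-(2\gamma'\bar\theta-L_{\rm sOT})\big|\le C\epsilon
$$
uniformly for $\gamma'$ in a fixed neighborhood of $\gamma$. The affine function $2\gamma'\|\pi_\epsilon\|-\int c\,d\pi_\epsilon$ lies below $\mathcal V^\epsilon(\gamma')$ and touches it at $\gamma$. Comparison on both sides of $\gamma$ bounds the error in mass. Evaluation at $\gamma$ then bounds the error in cost. $\square$

## 4. Effect of regularity and dimension

In this section, we show that Theorem 3.1 fails if its regularity or dimension assumption is relaxed. Summing dual inequalities along long chains is a standard way to exclude potentials, used in [3, 4] for costs with infinite slope at the edge of their domain. Our cost has bounded slope, and the divergence comes from the geometry of a foliation.

**Theorem 4.1.** *Let $r=1$ and $h(\rho)=\rho^2$. In each case below, there are measures $\mu,\nu$ with exactly one coupling of finite cost. This coupling has no Kantorovich potentials, and for every finite $\gamma$, every solution of (2.2) has mass less than $\bar\theta$.*

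*(a) $d=2$, $\mu$ is uniform on $[0,1]^2$, and $\nu$ has a density $g$ on $[0,1]\times[1,2]$ with*
$$
\tfrac12\le g\le2,\qquad |g(y)-g(y')|\le\varpi(|y-y'|).
$$
*Here $\varpi$ is any prescribed nondecreasing modulus with $\varpi(\rho)/\rho\to\infty$ as $\rho\to0$.*

*(b) $d\ge3$, and (H) holds with balls in place of discs and with $\Sigma$ a finite union of compact pieces of $C^2$ hypersurfaces.*

*Proof.* Write $x=(x',x_d)$. When $d\ge3$, let $\Pi=\{x_1=1/2\}$.

Step I. We construct a foliation. Choose disjoint closed intervals $I_m\subset(0.4,0.6)$ of length $2^{-m}/10$, for $m\ge1$. We call $\{x_d\in I_m\}$ the $m$-th layer.

Fix $m$, put $N=4^m$, and choose distinct points $z_1,\dots,z_N\in(0,1)^{d-1}$, lying on $\Pi$ if $d\ge3$. There is $v\in C_c^\infty((0,1)^d)$ such that $w(x',\tau)=\tau+v(x',\tau)$ satisfies
$$
\partial_\tau w>0,\qquad w\big(z_j,\tfrac jN\big)-w\big(z_j,\tfrac{j-1}N\big)\ge\tfrac12\quad(1\le j\le N).\tag{4.1}
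$$
To see this, choose for each $j$ an increasing diffeomorphism of $[0,1]$ that has the required increment and is the identity near the endpoints. Interpolate it with the identity using a bump function at $z_j$, taking these bumps to have disjoint supports.

If $d\ge3$, let $v_0=v|_\Pi$ and replace $v$ by
$$
\chi(x_1-\tfrac12)\Big[v_0-\tfrac12(x_1-\tfrac12)^2\sum_{i=2}^{d-1}\partial_i^2v_0\Big].
$$
Here $0\le\chi\le1$ is an even cutoff equal to $1$ near zero. If its support is narrow, (4.1) persists. Now $v$ is even about $\Pi$, and $\Delta_{x'}v=0$ on $\Pi$.

Divide $I_m$ into equal intervals $[b,b+\epsilon_m]$. Foliate each corresponding slab by the graphs
$$
x_d=b+\epsilon_mw(x',\tau),\qquad 0\le\tau\le1,
$$
and give this leaf the label $b+\epsilon_m\tau$. Outside the layers, use horizontal leaves labeled by their height. Let $n$ be the upward unit normal, and define
$$
T(x)=x+n(x).
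$$
We take $\epsilon_m$ so small that the leaves have Hessian norm at most $1/2$, and that $|n-e_d|\le2^{-m}/10$ in layer $m$. Then $n$ is continuous.

Step II. We define the marginals. Write $\epsilon=\epsilon_m$, and rescale the cell $[0,1]^{d-1}\times[b,b+\epsilon]$ and its translate by $e_d$ to the unit cube. In these coordinates, $T$ has the form
$$
X\longmapsto X+\epsilon\Psi(X,\epsilon),
$$
where $\Psi$ is smooth up to $\epsilon=0$ and supported in a fixed compact subset of the open cube. For small $\epsilon$, $T$ therefore maps each cell diffeomorphically onto its translate.

The eigenvalues of $Dn$ are zero and the negatives of the principal curvatures. Hence $\det DT=1-\epsilon\Delta_{x'}v+O(\epsilon^2)$. In rescaled target coordinates $Y$, the density of $T_\#dx$ is
$$
g=1+\epsilon G(Y,\epsilon),\tag{4.2}
$$
where $G$ is smooth and compactly supported in the cube. When $d\ge3$, we also have $G(\cdot,0)=0$ on $\Pi$. We may assume $1/2\le g\le2$.

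For (a), take $\mu$ uniform on the square and $\nu=T_\#\mu$. By (4.2), the part $g_m$ of $g-1$ coming from layer $m$ satisfies
$$
|g_m(y)-g_m(y')|\le C_m\min\{|y-y'|,\epsilon_m\},
$$
with $C_m$ independent of $\epsilon_m$. Choose $\epsilon_m$ so that $C_m\rho\le2^{-m}\varpi(\rho)$ for $\rho\le\epsilon_m$. Summing over $m$ gives the prescribed modulus.

For (b), (4.2) gives $|\nabla g|\le C_m(\epsilon_m+|y_1-\frac12|)$ in the image of layer $m$. Fix $\epsilon_m\le1/(2C_m)$. Let $\mu$ be Lebesgue measure on
$$
\Omega=\{x\in(0,1)^d:\ |x_1-\tfrac12|<\beta(x_d)\},\qquad \beta=\sum_{m\ge0}c_m\beta_m,
$$
and let $\nu=T_\#\mu$. Here the $\beta_m$ are smooth and nonnegative. The function $\beta_0$ is positive exactly on $(0.1,0.3)\cup(0.7,0.9)$, and $\beta_m$ is positive exactly on the interior of $I_m$ for $m\ge1$.

The map $T$ commutes with reflection in $\Pi$. By the implicit function theorem, for small $c_m>0$ the image of the $m$-th part of $\Omega$ lies between two graphs over $\Pi$. Their $C^2$ norms tend to zero with $c_m$. Choose $c_m$ so that these norms and $\|c_m\beta_m\|_{C^2}$ are at most $2^{-m-2}$, and so that $|\nabla g|\le1$ on $T(\Omega)$. Each support is then bounded by two $C^2$ graphs and faces of a cube, and $|\nabla\log g|\le2$ on $T(\Omega)$. This gives the regularity in (b).

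Step III. We show that the coupling is unique. The lower hemisphere of the unit ball about $T(\tilde x)$ is a graph with Hessian at least the identity. It is tangent at $\tilde x$ to the leaf through $\tilde x$. Thus the closed ball lies above this leaf and touches it only at $\tilde x$.

Consequently, if $|x-T(\tilde x)|\le1$, the label of $x$ is larger than that of $\tilde x$ unless $x=\tilde x$. Under any coupling, $x$ and $T^{-1}(y)$ both have distribution $\mu$, so their labels have equal integrals. Hence $y=T(x)$ a.e.

Step IV. Suppose potentials $\varphi,\psi$ exist. Since $|T(x)-x|=1$, we have $\psi(T(x))=1-\varphi(x)$ a.e. Write $x\to\tilde x$ if both points are interior to the source domain and $|x-T(\tilde x)|<1$. For a.e. such step,
$$
\varphi(\tilde x)-\varphi(x)\ge2(x-\tilde x)\cdot n(\tilde x)-|x-\tilde x|^2>0.\tag{4.3}
$$
Call the middle expression the *gain*. We use two kinds of steps, always staying on $\Pi$ if $d\ge3$.

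- A vertical downward step of length $\rho\le1/2$ has gain at least $\rho$.
- Within the interior of a layer, any point can be joined by a finite chain to any point of smaller label. Indeed, the segment between them in the coordinates $(x',\text{label})$ crosses the leaves transversally downward. A fine enough subdivision has positive gain at each step.

Traverse the cells of layer $m$ from top to bottom. In each cell, for $j=N,\dots,1$, make a vertical step over $z_j$ within the range $(j-1)/N<\tau<j/N$. By (4.1), this step can have length at least $\epsilon_m/3$. Join successive vertical steps by chains of the second kind. Extend the resulting chain within the layer so that both endpoints lie on the central vertical axis. Its total gain is at least
$$
N|I_m|/3=2^m/30.
$$

Let $U_+$ and $U_-$ be the parts of the source domain within $1/100$ of the axis points at heights $3/4$ and $1/4$. Every point of $U_+$ steps to the start of the chain, and its end steps to every point of $U_-$. These inequalities hold with a uniform margin. The intermediate points may therefore vary in small balls while retaining half of the gain. By (4.3) and Fubini's theorem,
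$$
\varphi(\tilde x)-\varphi(x)\ge2^m/60
\qquad\text{for a.e. }(x,\tilde x)\in U_+\times U_-.
$$
This holds for every $m$, contradicting the finiteness of $\varphi$.

Finally, suppose a solution of (2.2) had mass $\bar\theta$. It would be the unique coupling, and it would remain a solution for every larger $\gamma$. Since $0\le s\le1$, Lemma 2.1 would give potentials for it, which is impossible. $\square$

## 5. Conclusion and Discussion

We have shown that the penalized formulation of sOT remains exact for piecewise log-Lipschitz densities in the plane. For balanced marginals, the same argument gives bounded Kantorovich potentials at every feasible cutoff, including $r=W_\infty$. Lipschitz continuity is the threshold for both conclusions: they can fail for positive Hölder densities of any exponent below one.

The results have three limitations. First, we have not evaluated $\gamma_0$, and Theorem 3.2 gives first order accuracy rather than exactness of each discrete problem. Second, we prove boundedness of the potentials and make no claim about their continuity. Third, the supports in Theorem 4.1(b) have cusps. Assumption (H) allows cusps in the plane, so the dimension restriction in Theorem 3.1 is necessary as stated. Whether the conclusion holds for positive Lipschitz densities on convex bodies in dimension $d\ge3$ is not decided here.
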